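# An optimal oracle inequality for multi-penalty regularization in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of both parameters of two-penalty regularization when the error is measured in the norm of the reproducing kernel Hilbert space. We propose a rule, the balanced-comparison principle, which needs neither data-splitting nor knowledge of the smoothness. Its error is at most that of the best stable pair of parameters for the observed sample, with leading constant one, plus a remainder independent of the second penalty. The penalty operator is arbitrary and may depend on the inputs, as a graph Laplacian does. Under a Hölder source condition of order $r>1/2$ the remainder is $O((\log m/m)^{(2r-1)/(4r)})$, which is smaller than the single-penalty rates by a power of the sample size $m$. For every kernel with polynomially decaying eigenvalues we show that no estimator improves this remainder, even by the logarithm.

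**Keywords:** Learning theory; Multi-penalty regularization; Manifold learning; Adaptive parameter choice; Oracle inequality

## 1. Introduction

A learning algorithm recovers a regression function $f_\rho$ from $m$ noisy examples. When $f_\rho$ belongs to a reproducing kernel Hilbert space $\mathcal H_K$, an error estimate in $\|\cdot\|_K$ is especially useful, because it controls predictions also where no inputs were observed. For a single penalty this problem is well understood. Under a Hölder source condition of order $r\in(1/2,3/2]$, Tikhonov regularization converges at the rate $m^{-(2r-1)/(4r+2)}$ [21]. If the effective dimension grows with exponent $\gamma$, the minimax rate is $m^{-(2r-1)/(4r+2\gamma)}$ [6]. Balancing principles adapt to the unknown smoothness [5,9,18].

A second penalty $\lambda_2\|Bf\|_K^2$ brings in further information, such as the geometry of the inputs [2]. Abhishake and Sivananthan [1] analyzed this scheme and introduced the balanced-discrepancy principle. For the resulting pair $\bar\lambda$, their Theorem 4.2 states that with confidence $1-\eta$,
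$$\|f_{\mathbf z,\bar\lambda}-f_\rho\|_K\le \widehat C\left(\frac1{\sqrt m\,\lambda_1^o}+\frac{\bar\lambda_2}{m(\lambda_1^o)^2}\right)\log\frac4\eta,\qquad \lambda_1^o=m^{-\frac1{2r+1}}.\tag{1}$$
Guo, Lin and Shi [15] and Rastogi and Sampath [20] later obtained capacity-dependent rates for a priori parameters. Fornasier, Naumova and Pereverzyev [11] justified a discrepancy rule for deterministic problems. These results recover the single-penalty order. They do not guarantee that a data-driven rule finds a better pair when one exists.

Guarantees of that kind are known for the prediction error [3,10,12], and in inverse problems for estimators that are diagonal in the singular basis [7]. Closest to our purpose is the linear functional strategy [8,17]. It combines a fixed finite list of approximants in the strong norm, with a remainder that is $o(\cdot)$ of the single-penalty rate. To our knowledge, the cost of selecting among all pairs $(\lambda_1,\lambda_2)$ in $\|\cdot\|_K$ has not been determined.

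In this paper we determine it. We construct a pair $\hat\lambda$ such that, for every $B$ and every $r>1/2$,
$$\|f_{\mathbf z,\hat\lambda}-f_\rho\|_K\le\inf_{\lambda\in\Lambda}\|f_{\mathbf z,\lambda}-f_\rho\|_K+C'\left(\frac{\log(m/\eta)}m\right)^{\frac{2r-1}{4r}}\tag{2}$$
with confidence $1-\eta$. The set $\Lambda$ puts no upper limit on $\lambda_2$, and $C'$ does not depend on $B$. Inequality (2) gives the rate in (1) without the term containing $\bar\lambda_2$, and it gives the capacity-dependent rates without logarithmic loss. It also yields faster rates whenever the second penalty makes them available, down to the order of the remainder.

Section 2 fixes the setting. Section 3 shows how to estimate the inner product of $f_\rho$ with an estimator built from the same sample. Section 4 presents the rule, proves (2) under a general source condition and applies it to manifold learning. Section 5 proves that the remainder is optimal.

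## 2. Learning from examples

Let $X$ be a compact metric space, $K$ a Mercer kernel on $X$ and $\kappa^2=\sup_xK(x,x)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn independently from a measure $\rho$ with marginal $\rho_X$, and $\|\cdot\|_\rho$ is the norm of $\mathscr L^2_{\rho_X}$. Throughout we assume
$$|y|\le M\qquad\text{and}\qquad f_\rho\in\mathcal H_K,$$
and we take the representative of $f_\rho$ of least norm.

The integral operator $L_Kf=\int f(x)K_x\,d\rho_X(x)$ acts on $\mathcal H_K$ and on $\mathscr L^2_{\rho_X}$. We measure smoothness by the spectral tail
$$\mathcal A(\mu)=\|\mathbf 1_{[0,\mu)}(L_K)f_\rho\|_K,$$
which tends to zero with $\mu$. For a continuous increasing $\phi$ on $[0,\kappa^2]$ with $\phi(0)=0$, the source set is $\Omega_{\phi,R}=\{\phi(L_K)g:\|g\|_\rho\le R\}$. If $f_\rho\in\Omega_{\phi,R}$ and $\psi(s)=\phi(s)/\sqrt s$ is nondecreasing, then
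$$\mathcal A(\mu)\le R\psi(\mu),\qquad\|f_\rho\|_K\le R\psi(\kappa^2).\tag{3}$$

Let $B$ be a bounded operator on $\mathcal H_K$. It may depend on $x_1,\dots,x_m$ and on unlabeled points independent of $\mathbf z$. We call all these points *the inputs*. Given the inputs, the errors $\varepsilon_i=y_i-f_\rho(x_i)$ are independent, centered and bounded by $2M$. The estimator is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2\Big\}.$$
Put $Sf=(f(x_i))_{i=1}^m$, $S^*c=\frac1m\sum_ic_iK_{x_i}$ and $T=S^*S$. Then
$$f_{\mathbf z,\lambda}=G_\lambda\mathbf y,\qquad G_\lambda=(T+\lambda_1I+\lambda_2B^*B)^{-1}S^*=Q_\lambda S^*(I+SQ_\lambda S^*)^{-1},\tag{4}$$
where $Q_\lambda=(\lambda_1I+\lambda_2B^*B)^{-1}$.

Operator and Hilbert–Schmidt norms refer to the Euclidean norm $|\cdot|$ of $\mathbb R^m$, whose standard basis is $(e_i)$. Thus $|Sf|^2=m\langle f,Tf\rangle_K$, and (4) gives $\|SG_\lambda\|\le1$.

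**Definition 2.1.** The set of *stable pairs* is
$$\Lambda=\{\lambda:\ \lambda_1\ge\kappa^2/m,\ \lambda_2\ge0,\ \kappa\|G_\lambda\|_{HS}\le1\}.$$

**Remark 2.1.** The set $\Lambda$ is determined by the inputs. Since $\|G_\lambda e_i\|_K\le\kappa/(m\lambda_1)$, it contains $[\kappa^2/\sqrt m,\infty)\times[0,\infty)$. If the conditional variance of $y$ is at least $\sigma_0^2>0$, then the conditional mean squared error of $f_{\mathbf z,\lambda}$ is at least $\sigma_0^2\|G_\lambda\|_{HS}^2$. In that case the last condition removes only pairs whose mean squared error exceeds the constant $\sigma_0^2/\kappa^2$.

In Sections 3 and 4, $C$ denotes an absolute constant that may change from line to line.

## 3. Convergence analysis

We write $\|Y\|_t=(E|Y|^t)^{1/t}$. By Markov's inequality, $|Y|\le e\|Y\|_t$ with probability at least $1-e^{-t}$. We use the following known facts.

**Proposition 3.1.** *Let $t\ge2$, and let $\varepsilon\in\mathbb R^m$ have independent centered coordinates bounded by $2M$.*

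(i) *If $\Phi$ is convex and $L$-Lipschitz, then $\|\Phi(\varepsilon)-E\Phi(\varepsilon)\|_t\le CML\sqrt t$.*

(ii) *For every matrix $A$, $\ \|\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j\|_t\le CM\sqrt t\,\big\||A\varepsilon|\big\|_t$.*

(iii) *If $\xi_i$ are i.i.d. in a separable Hilbert space, $\|\xi_i\|\le a$ and $E\|\xi_i\|^2\le s^2$, then the $L^t$-norm of $\|\frac1m\sum_{i\le m}\xi_i-E\xi_1\|$ is at most $C(s\sqrt{t/m}+at/m)$.*

Part (i) is Talagrand's inequality [23, Theorem 5.2.16]. For (ii), decoupling [23, Theorem 6.1.1 and Remark 6.1.3] bounds the left side by $4\|\langle\varepsilon',A\varepsilon\rangle\|_t$ with an independent copy $\varepsilon'$, and (i) is then applied to $\varepsilon'$. Part (iii) is contained in [19, Theorem 4.1].

The only unknown part of $\|f_{\mathbf z,\lambda}-f_\rho\|_K^2$ that varies with $\lambda$ is $\langle f_\rho,f_{\mathbf z,\lambda}\rangle_K$. We estimate it by spectral cut-off. Let $\mu_*=2\kappa^2/m$, and for $\mu\in[\mu_*,\kappa^2]$ put
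$$\Pi_\mu=\mathbf 1_{[\mu,\infty)}(T),\qquad U_\mu=T^{-1}\Pi_\mu S^*.$$
Then $U_\mu S=\Pi_\mu$, the matrix $SU_\mu$ is an orthogonal projection, and
$$\|\Pi_\mu f\|_K\le\frac{|Sf|}{\sqrt{m\mu}},\qquad\|U_\mu\|\le\frac1{\sqrt{m\mu}},\qquad\|U_\mu e_i\|_K\le\frac\kappa{m\mu}.\tag{5}$$
In particular, $H=SU_{\mu_*}$ satisfies $0\le H_{ii}\le1/2$. For a linear map $G:\mathbb R^m\to\mathcal H_K$ define
$$\widehat P_\mu(G)=\langle U_\mu\mathbf y,G\mathbf y\rangle_K-\sum_{i=1}^mq_i\langle U_\mu e_i,Ge_i\rangle_K,\qquad q_i=\frac{y_i\,(\mathbf y-H\mathbf y)_i}{1-H_{ii}}.\tag{6}$$
The sum corrects for using the same outputs twice, as in unbiased risk estimation [7]. The numbers $q_i$ are the leave-out variance estimates of Kline, Saggio and Sølvsten [16]. Finally, set
$$b(\mu)=\|(I-\Pi_\mu)f_\rho\|_K,\qquad\sigma(\mu)=M\sqrt{\frac t{m\mu}}.$$
The sample error $\sigma(\mu)$ contains no effective dimension. This is why the remainder in (2) is small.

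**Theorem 3.1.** *Let $G$ be determined by the inputs, with $\|SG\|\le2$ and $\kappa\|G\|_{HS}\le2$. Let $\mu\in[\mu_*,\kappa^2]$ and $t\ge2$. Given the inputs, with probability at least $1-3e^{-t}$,*
$$|\widehat P_\mu(G)-\langle f_\rho,G\mathbf y\rangle_K|\le C_1\,(b(\mu)+\sigma(\mu))\,(\|G\mathbf y\|_K+\sigma(\mu)),$$
*where $C_1\ge1$ is an absolute constant.*

**Proof.** We condition on the inputs and omit $\mu$ from the notation. Put $u=G\mathbf y$ and $a_i=\langle Ue_i,Ge_i\rangle_K$. Since $U\mathbf y=\Pi f_\rho+U\varepsilon$,
$$\widehat P(G)-\langle f_\rho,u\rangle_K=-\langle(I-\Pi)f_\rho,u\rangle_K+Z_1-Z_2,$$
where
$$Z_1=\langle U\varepsilon,u\rangle_K-\sum_ia_i\varepsilon_i^2,\qquad Z_2=\sum_ia_i(q_i-\varepsilon_i^2).$$
The first term is at most $b\|u\|_K$ in absolute value.

To estimate $Z_1$, let $N=\|\Pi u\|_K$. This is a convex function of $\varepsilon$, and by (5) its Lipschitz constant is at most $\|\Pi G\|\le2/\sqrt{m\mu}$. Hence
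$$\|N-EN\|_t\le C\sigma.\tag{7}$$
Because $U=\Pi U$,
$$Z_1=\langle U\varepsilon,\Pi Eu\rangle_K+\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle Ue_i,\Pi Ge_j\rangle_K.$$
We have $\|\Pi Eu\|_K\le EN$ and $\|\Pi G\varepsilon\|_K\le N+EN$. Proposition 3.1(i), (ii) and (5) therefore give $\|Z_1\|_t\le C\sigma\|N\|_t\le C\sigma(EN+\sigma)$. We apply Markov's inequality to this bound and to (7). With probability at least $1-2e^{-t}$,
$$|Z_1|\le C\sigma(N+\sigma)\le C\sigma(\|u\|_K+\sigma).$$

To estimate $Z_2$, note first that (5) gives
$$|a|\le\frac{\kappa}{m\mu}\|G\|_{HS}\le\frac2{m\mu}.$$
Let $D=\operatorname{diag}((1-H_{ii})^{-1})$ and write $D(I-H)=I-F$. Then $F$ has zero diagonal, $\|I-F\|\le2$ and $\|F\|\le3$. The vector $\zeta=D(I-H)Sf_\rho=DS(I-\Pi_{\mu_*})f_\rho$ satisfies
$$|\zeta|\le2\sqrt{m\mu_*}\,b(\mu_*)\le2\sqrt{m\mu}\,b.$$
From (6),
$$q_i-\varepsilon_i^2=y_i\zeta_i+f_\rho(x_i)\,((I-F)\varepsilon)_i-\varepsilon_i(F\varepsilon)_i.$$
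We multiply by $a_i$ and sum each of the three terms over $i$.

- The first sum is at most $M|a||\zeta|\le4\sigma b$ in absolute value.
- The second is linear in $\varepsilon$ with a coefficient vector of length at most $2M|a|$. Its $L^t$-norm is at most $CM^2\sqrt t\,|a|$.
- The third is a quadratic form whose matrix $A=\operatorname{diag}(a)F$ has zero diagonal and satisfies $\|A\|_{HS}\le3|a|$. Proposition 3.1(i) gives $\||A\varepsilon|\|_t\le CM\sqrt t\,|a|$. By (ii), the $L^t$-norm of the form is at most $CM^2t|a|$.

Since $M^2t|a|\le2\sigma^2$, we get $|Z_2|\le4\sigma b+C\sigma^2$ with probability at least $1-e^{-t}$. Adding the bounds proves the theorem. □

Next we replace $b$ by the population tail. The argument uses the classical series for Sylvester's equation [4, Section VII.2], and it needs no qualification condition on $\phi$.

**Proposition 3.2.** *For fixed $\mu\in[\mu_*,\kappa^2]$ and $t\ge2$, with probability at least $1-e^{-t}$,*
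$$b(\mu)\le\mathcal A(2\mu)+C\kappa\|f_\rho\|_K\sqrt{\frac t{m\mu}}.$$

**Proof.** Since $b(\mu)\le\|f_\rho\|_K$, we may assume $\kappa^2t\le m\mu$. Put $\Pi^\perp=I-\Pi_\mu$, $f=\mathbf 1_{[2\mu,\infty)}(L_K)f_\rho$ and $w_k=\mu^kL_K^{-k-1}f$ for $k\ge0$. Then $L_Kw_0=f$, $L_Kw_{k+1}=\mu w_k$, and
$$\|w_k\|_K\le2^{-k}\mu^{-1}\|f_\rho\|_K,\qquad\|w_k\|_\rho\le2^{-k}\mu^{-1/2}\|f_\rho\|_K.$$
As $\|\Pi^\perp Tw_k\|_K\le\mu\|\Pi^\perp w_k\|_K$, we have
$$\|\Pi^\perp L_Kw_k\|_K\le\|(L_K-T)w_k\|_K+\|\Pi^\perp L_Kw_{k+1}\|_K.$$
Iteration gives $b(\mu)\le\mathcal A(2\mu)+\sum_{k\ge0}\|(L_K-T)w_k\|_K$. By Proposition 3.1(iii) with $\xi_i=w_k(x_i)K_{x_i}$, the $k$th summand has $L^t$-norm at most
$$C\Big(\kappa\|w_k\|_\rho\sqrt{t/m}+\kappa^2\|w_k\|_K\,t/m\Big)\le C2^{-k}\kappa\|f_\rho\|_K\sqrt{\frac t{m\mu}}.$$
Minkowski's and Markov's inequalities finish the proof. □

## 4. Parameter choice rule

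We first reduce the unbounded set $\Lambda$ to a grid whose size does not depend on $B$.

**Proposition 4.1.** *There is a set $\Lambda_{\mathbf x}\subset\Lambda$, determined by the inputs and having at most $64m^{10}$ elements, such that for every $\lambda\in\Lambda$ some $\lambda'\in\Lambda_{\mathbf x}$ satisfies*
$$\|f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda'}\|_K\le\frac M{\kappa\sqrt m}.$$

**Proof.** Let $\alpha=\kappa^2/m$. Since $\operatorname{Tr}T\le\kappa^2$, the map
$$\chi(\lambda)=\Big(\frac\alpha{\lambda_1},\ \frac\alpha{\kappa^2}\operatorname{Tr}\big[T(\alpha I+\lambda_2B^*B)^{-1}\big]\Big)$$
sends $\Lambda$ into $[0,1]^2$. Divide $[0,1]^2$ into squares of side $h=1/(8m^5)$. For each square that meets $\chi(\Lambda)$, choose one pair in $\Lambda$ that is mapped into it.

Let $\lambda,\lambda'$ be mapped into the same square, and write $Q=Q_\lambda$, $Q'=Q_{\lambda'}$. For $s\ge0$,
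$$\Big|\frac1{\lambda_1+\lambda_2s}-\frac1{\lambda_1'+\lambda_2's}\Big|\le\Big|\frac1{\lambda_1}-\frac1{\lambda_1'}\Big|+\Big|\frac1{\alpha+\lambda_2s}-\frac1{\alpha+\lambda_2's}\Big|.$$
The last difference does not change sign as $s$ varies. Functional calculus for $B^*B$ therefore gives $\operatorname{Tr}(T|Q-Q'|)\le2h\kappa^2/\alpha$. Since $\|Q-Q'\|\le1/\alpha$, the number $d=\|(Q-Q')T^{1/2}\|$ satisfies
$$d^2\le\frac{2h\kappa^2}{\alpha^2}=\frac1{4\kappa^2m^3}.$$

Let $c=(I+SQS^*)^{-1}\mathbf y$ and define $c'$ in the same way from $Q'$. Then $|c|\le M\sqrt m$, so $\|(Q-Q')S^*c\|_K\le dM$. Moreover,
$$|c-c'|=|(I+SQ'S^*)^{-1}S(Q-Q')S^*c|\le\kappa\sqrt m\,dM.$$
By (4),
$$\|f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda'}\|_K\le dM+\|Q'S^*(c-c')\|_K\le(1+m)dM\le\frac M{\kappa\sqrt m}.\qquad\square$$

The right cut-off $\mu$ depends on the unknown smoothness. We therefore compare the candidates at all levels of accuracy and keep one that survives to the finest level. Pairwise comparison through linear functionals follows [8,13], and Wang [24] compares kernel estimators through an undersmoothed pilot. Our way of combining the levels is a variant of the intersection of confidence intervals [14], applied here to the best parameter.

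**Algorithm (balanced-comparison principle).** Fix $0<\eta<1$. Put $t=36\log(m/\eta)$ and $C_0=4C_1$.

1. Construct $\Lambda_{\mathbf x}$. For $j=0,1,\dots$ put
$$\delta_j=2^j\frac M\kappa\sqrt{\frac tm},\qquad\mu_j=\max\{4^{-j}\kappa^2,\mu_*\}.$$
2. For $\lambda\in\Lambda_{\mathbf x}$ compute $\widehat E_j(\lambda)=\|f_{\mathbf z,\lambda}\|_K^2-2\widehat P_{\mu_j}(G_\lambda)$.
3. Say that $\lambda$ *passes level $j$* if
$$\widehat E_j(\lambda)-\widehat E_j(\lambda')\le C_0\delta_j\big(\|f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda'}\|_K+\delta_j\big)\qquad\text{for all }\lambda'\in\Lambda_{\mathbf x}.$$
4. Let $j(\lambda)$ be the least $j$ such that $\lambda$ passes all levels $j'\ge j$. Return a minimizer $\hat\lambda$ of $j(\lambda)$.

Once $\mu_j=\mu_*$, the criterion stops changing while the threshold keeps growing. So $j(\lambda)$ is finite and is found in finitely many steps. Besides the data, $K$ and $B$, the rule uses only $M$ and $\eta$. We have not optimized the grid size or computed the absolute constant $C_0$.

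### 4.1. Convergence analysis of the balanced-comparison principle

The following theorem is our main result. Put
$$\Delta_m=\inf_{0<\mu\le\kappa^2}\left\{\mathcal A(\mu)+(M+\kappa\|f_\rho\|_K)\sqrt{\frac{\log(m/\eta)}{m\mu}}\right\}.\tag{8}$$

**Theorem 4.1.** *Let $|y|\le M$ and $f_\rho\in\mathcal H_K$. Let $B$ be any bounded operator determined by the inputs. For all $m\ge2$ and $0<\eta<1$, with confidence $1-\eta$,*
$$\|f_{\mathbf z,\hat\lambda}-f_\rho\|_K\le\inf_{\lambda\in\Lambda}\|f_{\mathbf z,\lambda}-f_\rho\|_K+C\Delta_m,$$
*where $C$ is an absolute constant.*

**Proof.** Write $\ell(\lambda)=\|f_{\mathbf z,\lambda}-f_\rho\|_K$. Apply Theorem 3.1 to $G=G_\lambda-G_{\lambda'}$ for all $\lambda,\lambda'\in\Lambda_{\mathbf x}$ and for the at most $m$ distinct values of $\mu_j$. The total probability of failure is at most $3m(64m^{10})^2e^{-t}\le\eta/2$. We work on the event that none of these bounds fails.

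Let $j_*$ be the least $j$ with $b(\mu_j)\le\delta_j$. Since $b$ is nondecreasing in $\mu$, this inequality holds for all $j\ge j_*$. Also $\sigma(\mu_j)\le\delta_j$ for all $j$. The map $\widehat P_\mu$ is linear, so for $j\ge j_*$,
$$\big|\widehat E_j(\lambda)-\widehat E_j(\lambda')-\ell(\lambda)^2+\ell(\lambda')^2\big|\le C_0\delta_j\big(\|f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda'}\|_K+\delta_j\big).\tag{9}$$

Let $\lambda^\circ$ minimize $\ell$ over $\Lambda_{\mathbf x}$. By (9) it passes every level $j\ge j_*$. Hence $j(\hat\lambda)\le j_*$, and $\hat\lambda$ passes level $j_*$. Compare $\hat\lambda$ with $\lambda^\circ$ at that level and use (9) again. With $\delta=\delta_{j_*}$,
$$\ell(\hat\lambda)^2-\ell(\lambda^\circ)^2\le2C_0\delta\,\big(\ell(\hat\lambda)+\ell(\lambda^\circ)+\delta\big).$$
If $\ell(\hat\lambda)+\ell(\lambda^\circ)\ge\delta$, division gives $\ell(\hat\lambda)-\ell(\lambda^\circ)\le4C_0\delta$. Otherwise this bound is immediate. Proposition 4.1 now yields
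$$\ell(\hat\lambda)\le\inf_\Lambda\ell+(4C_0+1)\delta.$$

It remains to bound $\delta$. Take $\mu\in[\mu_*,\kappa^2]$ and the least $j$ with $\delta_j\ge b(\mu)+\sigma(\mu)$. Since $\delta_0\le\sigma(\mu)$, we have $\delta_j\le2(b(\mu)+\sigma(\mu))$. From $\delta_j\ge\sigma(\mu)$ we get $\mu_j\le\mu$, and so $b(\mu_j)\le\delta_j$. Thus $j_*\le j$, and it suffices to prove that
$$\inf_{\mu_*\le\mu\le\kappa^2}\{b(\mu)+\sigma(\mu)\}\le C\Delta_m\tag{10}$$
with probability at least $1-\eta/2$.

Choose a nonrandom $\mu'$ at which the expression in (8) is at most $2\Delta_m$. If $\mu'\ge2\mu_*$, then (10) follows from Proposition 3.2 at $\mu=\mu'/2$. If $\mu'<2\mu_*$, it follows from
$$b(\mu_*)+\sigma(\mu_*)\le\|f_\rho\|_K+\frac M\kappa\sqrt t\le2(M+\kappa\|f_\rho\|_K)\sqrt{\frac t{m\mu'}}.\qquad\square$$

**Corollary 4.1.** *Let $f_\rho\in\Omega_{\phi,R}$, where $\psi(s)=\phi(s)/\sqrt s$ is nondecreasing. Suppose $\epsilon_m=\sqrt{\log(m/\eta)/m}\le\phi(\kappa^2)$. Then with confidence $1-\eta$,*
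$$\|f_{\mathbf z,\hat\lambda}-f_\rho\|_K\le\inf_{\lambda\in\Lambda}\|f_{\mathbf z,\lambda}-f_\rho\|_K+C\big(R+M+\kappa R\psi(\kappa^2)\big)\,\psi(\phi^{-1}(\epsilon_m)).$$
*For $\phi(s)=s^r$ with any $r>1/2$, this is (2).*

**Proof.** Use (3) and take $\mu=\phi^{-1}(\epsilon_m)$ in (8), so that $\epsilon_m/\sqrt\mu=\psi(\mu)$. □

**Remark 4.1.** For fixed $\eta$ and large $m$, the rule inherits the earlier rates in $\|\cdot\|_K$.

(a) Let $1/2<r\le3/2$. The pair $(\lambda_1^o,0)$ is stable by Remark 2.1, and its error is $O(1/(\sqrt m\lambda_1^o))$ by [21]. The remainder in (2) is of lower order. So we obtain the first term of (1) alone.

(b) Suppose in addition that $\mathcal N(s)=\operatorname{Tr}[L_K(L_K+sI)^{-1}]=O(s^{-\gamma})$ with $0<\gamma\le1$. The pair $\lambda=(m^{-1/(2r+\gamma)},0)$ attains the rate $m^{-(2r-1)/(4r+2\gamma)}$ [6]. Jensen's inequality gives $E\|G_\lambda\|_{HS}^2\le\mathcal N(\lambda_1)/(m\lambda_1)\to0$, so this pair is stable with probability tending to one. The remainder is again of lower order.

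(c) Theorem 3.6 of [1] assumes that $\psi(s)$ and $s/\psi(s)$ are nondecreasing. It gives the rate $\psi(\lambda_1)$ for an a priori pair with $\lambda_1\psi(\lambda_1)=m^{-1/2}$. If $\psi(0+)=0$, that pair is stable. Moreover $\lambda_1=O(m^{-1/4})$, and taking $\mu=\lambda_1$ in (8) shows that $\Delta_m=O(\psi(\lambda_1))$. So this rate is attained without knowing $\phi$.

### 4.2. Manifold learning

Let $x_{m+1},\dots,x_n$ be unlabeled points drawn from $\rho_X$, where $n\ge m$. Let $B$ be the graph Laplacian penalty of [1,2], so that $\|Bf\|_K^2$ is a positive multiple of $\sum_{i,j\le n}\omega_{ij}(f(x_i)-f(x_j))^2$. Theorem 4.1 applies although $B$ depends on the labeled inputs. Under a cluster assumption it gives a faster rate than those in Remark 4.1(a), (b).

**Corollary 4.2.** *Let $f_\rho\in\Omega_{\phi,R}$ with $\phi(s)=s^r$, $r>1/2$. Suppose the support of $\rho_X$ is partitioned into sets $X_1,\dots,X_k$ of positive measure on each of which $f_\rho$ is constant. Suppose the indicator of each $X_l$ agrees on the support with some $h_l\in\mathcal H_K$. Let $\mathcal C$ be the event that the connected components of the graph are the sets $X_l\cap\{x_1,\dots,x_n\}$. Then for large $m$, with probability at least $\operatorname{Prob}(\mathcal C)-2\eta$,*
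$$\|f_{\mathbf z,\hat\lambda}-f_\rho\|_K\le C'\left(\frac{\log(m/\eta)}m\right)^{\frac{2r-1}{4r}},$$
*where $C'$ does not depend on $m$, $n$, $\eta$ or the weights.*

**Proof.** Take $\lambda_1=\kappa^2/\sqrt m$ and let $\lambda_2\to\infty$. These pairs are stable. By (4), $f_{\mathbf z,\lambda}$ converges to the minimizer $f_\infty$ of the single-penalty functional over $\ker B$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{K_{x_i}:i\le n\}$. It preserves values at the inputs and does not increase norms. On $\mathcal C$ we therefore have $f_\infty=\sum_la_lPh_l$ and $Pf_\rho=\sum_lc_lPh_l$, where $c_l$ is the value of $f_\rho$ on $X_l$. The normal equations read
$$(W+\lambda_1\Gamma)(a-c)=\bar\varepsilon-\lambda_1\Gamma c.$$
Here $W$ is the diagonal matrix of the proportions of labeled points in the sets $X_l$, $\Gamma$ is the Gram matrix of the $Ph_l$, and $\bar\varepsilon_l=\frac1m\sum_{i\le m}\varepsilon_i\mathbf 1_{X_l}(x_i)$.

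We have $\|\Gamma\|\le\sum_l\|h_l\|_K^2$. For large $m$, Hoeffding's inequality gives $W\ge\frac12\min_l\rho_X(X_l)\,I$ and $|\bar\varepsilon|=O(\epsilon_m)$ with probability at least $1-\eta$. Hence $\|f_\infty-Pf_\rho\|_K=O(\epsilon_m)$.

The range of $P$ contains that of every $\Pi_\mu$, so (10) gives $\|(I-P)f_\rho\|_K\le C\Delta_m$. The infimum in Theorem 4.1 is thus $O(\epsilon_m+\Delta_m)$, and the bound on $\Delta_m$ from Corollary 4.1 completes the proof. □

## 5. Optimality of the remainder

For the prediction error, tuning costs only a nearly parametric remainder [3,10]. We show that in $\|\cdot\|_K$ the remainder in (2) is unavoidable. The kernel and the marginal are prescribed, and one operator $B$ serves for all sample sizes.

**Theorem 5.1.** *Let $K$ and $\rho_X$ be such that the eigenvalues of $L_K$ satisfy $s_i\asymp i^{-p}$ for some $p>1$. Let $\phi(s)=s^r$ with $r>1/2$, and let $M,R>0$. There exist a compact operator $B$ and constants $c_1,\tau>0$ with the following property.*

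*For all large $m$ and every estimator $\tilde f_{\mathbf z}\in\mathcal H_K$, there is a measure $\rho$ with marginal $\rho_X$, $|y|\le M$ and $f_\rho\in\Omega_{\phi,R}$ such that, with probability at least $3/4$,*
$$\|\tilde f_{\mathbf z}-f_\rho\|_K\ge c_1\Big(\frac{\log m}m\Big)^{\frac{2r-1}{4r}}\qquad\text{and}\qquad\inf_{\lambda\in\Lambda}\|f_{\mathbf z,\lambda}-f_\rho\|_K\le m^{-\tau/2}\Big(\frac{\log m}m\Big)^{\frac{2r-1}{4r}}.$$

**Proof.** In this proof constants may depend on $K,\rho_X,r,M,R$. For each large integer $\nu$ we construct a block of $B$ that serves the sample sizes $2^\nu\le m<2^{\nu+1}$. Put $\tau=1/(16r(p+2))$ and
$$n=\lceil2^{\tau\nu}\rceil,\quad\mu=(\nu2^{-\nu})^{\frac1{2r}},\quad\theta=c_0\mu^{r-\frac12},\quad\beta=n^{p+2},\quad\lambda_1=n^{-4p-6},$$
where $c_0>0$ is a small constant. Since $n^{4p+8}\asymp m^{1/(4r)}$, for large $\nu$ we have
$$\lambda_1\ge\mu,\qquad\lambda_1\ge\frac{\kappa^2}{\sqrt m},\qquad\frac1{\lambda_1\sqrt m}\le\frac\theta n.\tag{11}$$

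*The targets.* Fix eigenvectors of $L_K$ that are orthonormal in $\mathcal H_K$. Earlier blocks have used at most $3(\nu-1)n$ of them. Choose unused eigenvectors $h,u_1,\dots,u_n$ with indices at most $3\nu n$. Their eigenvalues are at least $n^{-2p}$ for large $\nu$. Choose further unused eigenvectors $v_1,\dots,v_n$ with indices in $[\mu^{-1/p},2\mu^{-1/p}]$. This is possible because $\tau<1/(2rp)$, and their eigenvalues are of order $\mu$. Let $\mathcal H_\nu$ be the span of these $2n+1$ vectors, and put
$$f_0=\theta h,\qquad f_j=\theta(h+v_j),\quad1\le j\le n.$$

We have $\|L_K^{1/2-r}f_j\|_K\le Cc_0$, so $f_j\in\Omega_{\phi,R}$ for small $c_0$. Also $\|f_j\|_\infty\le M/2$ for large $\nu$. Let $\rho_j$ have marginal $\rho_X$ and outputs $\pm M$ with conditional mean $f_j$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$KL(\rho_j^{m}\,\|\,\rho_0^{m})\le\frac{2m}{M^2}\|f_j-f_0\|_\rho^2\le Cm\theta^2\mu\le Cc_0^2\nu.$$
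By Fano's inequality [22, Chapter 2], any procedure identifies $j\in\{1,\dots,n\}$ with average probability at most $(Cc_0^2\nu+\log2)/\log n$. This is at most $1/8$ for small $c_0$ and large $\nu$. The targets are at mutual distance $\theta\sqrt2$. Hence for every estimator there is a $j$ such that, under $\rho_j$,
$$\|\tilde f_{\mathbf z}-f_j\|_K\ge\theta/\sqrt2\quad\text{with probability at least }7/8.\tag{12}$$

*The penalty.* Write $f\in\mathcal H_\nu$ as $f=ah+\sum_i(\alpha_iu_i+d_iv_i)$. For $\omega>1$ define a nonnegative operator $B_\nu$ on $\mathcal H_\nu$ by
$$\|B_\nu f\|_K^2=\sum_{i=1}^n\Big\{\omega^{-4i}(d_i+\beta\alpha_i-a)^2+\omega^{-4i-2}d_i^2\Big\}.$$
Let $J(f)=\|f-f_j\|_\rho^2+\lambda_1\|f\|_K^2$. As $\omega\to\infty$, each weight in $\omega^{4j+1}\|B_\nu f\|_K^2$ tends to $0$ or to $\infty$. The minimizers of $J(f)+\omega^{4j+1}\|B_\nu f\|_K^2$ over $\mathcal H_\nu$ stay bounded, and each of their limit points minimizes $J$ over
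$$V_j=\{f\in\mathcal H_\nu:\ d_i+\beta\alpha_i=a\ \text{ for }i\le j,\quad d_i=0\ \text{ for }i<j\}.$$
By strict convexity they converge to the unique minimizer $f_j^*$ of $J$ over $V_j$. Fix $\omega$ so large that they are within $\theta/n$ of $f_j^*$ for all $j$.

We claim that $\|f_j^*-f_j\|_K\le C\theta/n$. Let $a,\alpha_i,d_i$ now denote the coordinates of $f_j^*$. The functional $J$ is a sum of functions of single coordinates. So $\alpha_i=d_i=0$ for $i>j$, while $\alpha_i=a/\beta$ and $d_i=0$ for $i<j$.

Comparison with $f_j+(\theta/\beta)\sum_{i<j}u_i\in V_j$ gives
$$n^{-2p}(a-\theta)^2\le J(f_j^*)\le C\theta^2(n\beta^{-2}+\lambda_1),$$
and hence $|a-\theta|\le C\theta/n$. Next, replacing $(\alpha_j,d_j)$ by $(0,a)$ keeps the function in $V_j$ and cannot decrease $J$. Thus
$$n^{-2p}\alpha_j^2\le C\mu(a-\theta)^2+\lambda_1a^2\le C\lambda_1\theta^2.$$
It follows that $|d_j-a|=\beta|\alpha_j|\le C\theta/n$. Finally, $\sum_{i<j}\alpha_i^2\le na^2/\beta^2\le C\theta^2/n^2$. This proves the claim.

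*The best pair.* Define the compact operator $B=\bigoplus_\nu2^{-\nu}B_\nu/\|B_\nu\|$, extended by zero. Take $\lambda_2=4^\nu\|B_\nu\|^2\omega^{4j+1}$. By (11), $\lambda=(\lambda_1,\lambda_2)$ is stable.

Let $f_\lambda$ minimize $J(f)+\lambda_2\|Bf\|_K^2$ over $\mathcal H_K$. Both $L_K$ and $B^*B$ leave $\mathcal H_\nu$ and its orthogonal complement invariant. So $f_\lambda\in\mathcal H_\nu$, and $\|f_\lambda-f_j\|_K\le C\theta/n$. As in [1,21], the normal equations give
$$f_{\mathbf z,\lambda}-f_\lambda=(T+\lambda_1I+\lambda_2B^*B)^{-1}\Big(\frac1m\sum_{i=1}^m\xi_i-E\xi_1\Big),\qquad\xi_i=(y_i-f_\lambda(x_i))K_{x_i}.$$
Comparing $f_\lambda$ with $0$ shows that $E(y-f_\lambda(x))^2\le M^2$, so $E\|\xi_1\|_K^2\le\kappa^2M^2$. By Chebyshev's inequality and (11), with probability at least $15/16$,
$$\|f_{\mathbf z,\lambda}-f_j\|_K\le\frac{4\kappa M}{\lambda_1\sqrt m}+\frac{C\theta}n\le\frac{C\theta}n.\tag{13}$$
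Since $\theta\asymp(\log m/m)^{(2r-1)/(4r)}$ and $n\asymp m^\tau$, the estimates (12) and (13) prove the theorem. □

**Remark 5.1.** The estimator in Theorem 5.1 may know $\rho_X$, $B$, $r$ and $R$, and it need not be of the form $f_{\mathbf z,\lambda}$. So neither unlabeled data nor aggregation can reduce the order of the remainder in (2). The same holds if the leading constant one is replaced by any constant, or by any power of $\log m$.
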